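# Worst-Case Optimal Block Sizes for Matérn Kernel Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Newton Method solves kernel ridge regression by exact minimization over random blocks of coordinates. Mutný, Dereziński and Krause studied which block size minimizes its numerical effort under determinantal sampling. We optimize over the sampling as well, in the worst case over $n$ points in $\mathbb R^m$, for a Matérn kernel of fixed smoothness $\nu$ and a ridge $0<\lambda\le1$. For every $J\ge1$ we construct a sampling with blocks of size $m^{O(J)}$ that reduces the expected error by a constant factor every $n\,m^{O(J)}\lambda^{-1/(J+1)}$ iterations. For $\nu>1$ and $2\le J\le m/2$ we prove a lower bound of the same form, valid for every rule that chooses blocks smaller than $\lfloor m/J\rfloor^J$. Suppose that $\nu>1$, that a block of size $b$ costs $b^3$, and that $\log(1/\lambda)$ lies between a large multiple of $\log m$ and $m$. Then the optimal block size is
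$$\exp\Theta\Big(\sqrt{\log m\,\log(1/\lambda)}\Big).$$
For every fixed $\nu$, our sampling solves the regression problem on any data set with $n^{2+o(1)}\log(1/\varepsilon)$ exact arithmetic operations and $n^{1+o(1)}$ memory, provided $m=n^{o(1)}$ and $\lambda\ge n^{-O(1)}$.

## 1 INTRODUCTION

The dual form of kernel ridge regression is the problem
$$\min_{x\in\mathbb R^n}\ \tfrac12x^\top\mathbf Mx-g^\top x,\qquad \mathbf M=\mathbf K+\lambda\mathbf I,\qquad \mathbf K_{ij}=k(a_i-a_j),$$
with data points $a_1,\dots,a_n\in\mathbb R^m$ and responses $g$. Block coordinate methods are a standard tool for it, since they never store $\mathbf K$ (Tu et al., 2016; Vitale et al., 2026). The basic one is the Randomized Newton Method (RNM) of Qu et al. (2016). Its user has to decide how large the blocks should be and how to draw them.

Mutný et al. (2020) computed the rate of RNM exactly when blocks are drawn in proportion to their determinants. That rate depends only on the spectrum of $\mathbf M$, and they used it to compare block sizes for Matérn and squared exponential kernels. Rodomanov and Kropotov (2020) analyzed a fixed-size version. These works led to fast solvers for matrices with few large eigenvalues (Dereziński and Yang, 2024; Dereziński et al., 2025; Dereziński and Sidford, 2025).

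The spectrum of a kernel matrix need not be helpful, however. Half of the eigenvalues of $\mathbf M$ can be of order $1$ and half of order $\lambda$. The spectral bounds then offer essentially nothing beyond $n^2/\sqrt\lambda$ operations or a direct solve.

A second line of work uses the geometry of the points. It includes local interpolation sets (Faul and Powell, 1999), sparse inverse Cholesky factors (Schäfer et al., 2021) and hierarchical inverses (Angleitner et al., 2021). Its guarantees are for fixed dimension. For example, the bounds of Schäfer et al. require homogeneously spaced points and contain the factor $\log^{m}(n/\varepsilon)$.

Gower and Richtárik (2015) observed that optimizing the sampling distribution can give large speedups. We determine, up to constants in the exponents, what the best sampling achieves for Matérn kernels on worst-case data in high dimension. The dependence on $1/\lambda$ can be reduced to an arbitrarily small power with blocks whose size is polynomial in $m$ and independent of $n$.

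Two of our ideas come from Whitney's extension problem. Hölder norms of interpolants are controlled by subsets of bounded size (Fefferman, 2005), and our recursive choice of representatives is modeled on that work and on Fefferman and Klartag (2009). Those theorems cannot be used here, because the subsets are exponentially large in $m$. Already for $C^{1,\omega}$ the sharp size is $3\cdot2^{m-1}$ (Brudnyi and Shvartsman, 2001; see Shvartsman, 2008). The nested clusters in our lower bound are inspired by the examples behind that sharpness result.

### 1.1 Contributions

Throughout, $\nu$ is fixed, $m\ge2$ and $0<\lambda\le1$.

- We give an explicit *multiscale sampling* with blocks of size $m^{O(J)}$ and rate at least $\lambda^{1/(J+1)}/(n\,m^{O(J)})$, on every data set (Theorem 1).
- For $\nu>1$ we prove a lower bound of the same form, which also covers greedy and adaptive choices of blocks (Theorem 3). This determines the worst-case optimal block size under cubic block cost, up to a constant in the exponent, when $\log m\ll\log(1/\lambda)\le m$ (Theorem 4).
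- We show that the two ends of the smoothness scale behave differently. For $\nu\le1$, pairs give a polylogarithmic dependence on $1/\lambda$ (Theorem 2). For the squared exponential kernel, a power of $1/\lambda$ can persist with blocks of size exponential in $m$ (Proposition 1).
- For $m=n^{o(1)}$ and $\lambda\ge n^{-O(1)}$, we obtain a high-accuracy Matérn solver whose arithmetic cost is within a factor $n^{o(1)}\log(1/\varepsilon)$ of the cost of evaluating $\mathbf K$ (Corollary 1).

### 1.2 Notation

For $S\subseteq[n]$, the matrix $(\mathbf M_S)^+$ is the inverse of the principal submatrix $\mathbf M_{SS}$, padded with zeros. We write $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$ and
$$\|g\|_S^2=g^\top(\mathbf M_S)^+g .$$
Equivalently, $\|g\|_S$ is the maximum of $x^\top g/\|x\|_{\mathbf M}$ over nonzero $x$ supported on $S$. The Euclidean norm is $|\cdot|$. The closed ball $B(z,\delta)\subset\mathbb R^m$ has volume $|B_\delta|$.

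The letters $C,c$ denote positive constants that depend only on $\nu$. We write
$$A\lesssim B\ \text{ for }\ A\le m^CB,\qquad A\lesssim_JB\ \text{ for }\ A\le m^{CJ}B .$$
Since $m\ge2$, this notation absorbs constant factors.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree at most $r=\lfloor\nu\rfloor$. Its dimension is $D=\binom{m+r}{r}\lesssim1$. For $P\in\mathcal P$, let $|P|_{z,\delta}$ be the Euclidean norm of the coefficient vector of $u\mapsto P(z+\delta u)$.

## 2 ALGORITHM

### 2.1 Randomized Newton Method

Starting from $x_0=0$, RNM picks a block $S_t\subseteq[n]$ and sets
$$x_{t+1}=x_t-(\mathbf M_{S_t})^+(\mathbf Mx_t-g).$$
A *sampling* $\hat S$ is a random subset of $[n]$. Its rate is
$$\sigma(\hat S)=\lambda_{\min}\big(\mathbf M^{1/2}\,\mathbb E[(\mathbf M_{\hat S})^+]\,\mathbf M^{1/2}\big)=\min_{g\ne0}\frac{\mathbb E\|g\|_{\hat S}^2}{\|g\|_{[n]}^2}.$$
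Let $x^*=\mathbf M^{-1}g$. If the blocks are independent copies of $\hat S$, then $\mathbb E\|x_t-x^*\|_{\mathbf M}^2\le(1-\sigma(\hat S))^t\|x^*\|_{\mathbf M}^2$ (Qu et al., 2016). Taking traces shows that $\sigma(\hat S)\le b/n$ when $|\hat S|\le b$.

Our lower bounds use the following criterion. All proofs are in the appendix.

**Lemma 1.** *Suppose $g\ne0$ and $\|g\|_S^2\le\eta\|g\|_{[n]}^2$ whenever $|S|\le b$. Then every sampling with $|\hat S|\le b$ has $\sigma(\hat S)\le\eta$. Moreover, every sequence of blocks of size at most $b$ has $\|x_t-x^*\|_{\mathbf M}\ge\frac12\|x^*\|_{\mathbf M}$ for all $t\le1/(4\eta)$.*

### 2.2 Matérn kernels

Let $\zeta\sim\mathrm{Gamma}(\nu,1)$ and $Z\sim\mathcal N(0,\mathbf I_m)$ be independent, and put $\xi=Z/\sqrt{2\zeta}$. The Matérn kernel of smoothness $\nu>0$ is
$$k(z)=\mathbb E\,e^{-|z|^2/(4\zeta)}=\mathbb E\,e^{\mathrm i\langle\xi,z\rangle}.$$
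The length scale is absorbed into the data. We do not divide $\mathbf K$ by $n$, so our $\lambda$ is $n$ times that of Mutný et al.

With $s=\nu+m/2$, the Fourier transform of $k$ and the norm of its reproducing kernel Hilbert space $\mathcal H$ are (see Wendland, 2005)
$$\hat k(\omega)=\frac{(4\pi)^{m/2}\Gamma(s)}{\Gamma(\nu)}(1+|\omega|^2)^{-s},\qquad \|F\|_{\mathcal H}^2=\frac1{(2\pi)^{m}}\int\frac{|\hat F|^2}{\hat k}.$$
The representer theorem gives
$$\|g\|_S^2=\min_{F\in\mathcal H}\Big\{\|F\|_{\mathcal H}^2+\frac1\lambda\sum_{i\in S}\big(g_i-F(a_i)\big)^2\Big\}.\tag{1}$$

### 2.3 Determinantal sampling

Mutný et al. (2020) take $\mathbb P(\hat S=S)\propto\det(\mathbf M_{SS}/\alpha)$. This sampling has expected size $b=\operatorname{tr}\mathbf M(\mathbf M+\alpha\mathbf I)^{-1}$, and they prove that its rate is $\lambda_{\min}(\mathbf M)/(\lambda_{\min}(\mathbf M)+\alpha)$.

Consider $n/2$ distant points, each repeated twice. Half of the eigenvalues equal $\lambda$ and the others exceed $1$. If $b\le n/4$, then $\alpha\ge n/(4b)$, so the rate is at most $4b\lambda/n$. The method therefore needs order $1/\lambda$ passes over the data, although a block containing the two copies of a point would essentially solve that part of the problem. A good sampling has to place nearby points together, at every scale.

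## 3 MULTISCALE SAMPLING

On a ball of radius $\delta$, a function in $\mathcal H$ is a polynomial up to an error of order $\delta^\nu$. We summarize what the data in a ball say about this polynomial by $D$ representatives. Each representative is itself the summary of a smaller ball.

### 3.1 Selection by determinants

The representatives are chosen by approximately maximizing a determinant. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 2 (Selection).** *Given positive semidefinite quadratic forms $w_1,\dots,w_N$ on a $D$-dimensional space, one can find in $N\operatorname{poly}(D)$ operations a set $\mathcal C$ of at most $D$ indices such that $w_i\le4D^2\sum_{i'\in\mathcal C}w_{i'}$ for every $i$.*

### 3.2 Construction

Fix a depth $J\ge1$ and put
$$\rho=\lambda^{-1/(2\nu(J+1))},\qquad\delta_j=\rho^{-j},$$
so that $\delta_0=1$ and $\delta_{J+1}^{2\nu}=\lambda$. If $\rho<5m$, we let $\hat S$ be one uniformly random coordinate. Assume from now on that $\rho\ge5m$.

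For every level $j$ and index $i$ we define a set $S_{j,i}\subseteq[n]$ and a positive semidefinite quadratic form $w_{j,i}$ on $\mathcal P\times\mathbb R^n$. At the finest level,
$$S_{J+1,i}=\{i\},\qquad w_{J+1,i}(P,g)=\delta_J^{-2\nu}\big(g_i-P(a_i)\big)^2 .$$
For $j=J,\dots,1$ and each $i$, apply Lemma 2 to the forms $w_{j+1,i'}(\cdot,0)$ with $|a_{i'}-a_i|\le6\delta_j$. Call the selected set $\mathcal C_{j,i}$, and define
$$S_{j,i}=\bigcup_{i'\in\mathcal C_{j,i}}S_{j+1,i'},\qquad \bar w_{j,i}=\sum_{i'\in\mathcal C_{j,i}}w_{j+1,i'},$$
$$w_{j,i}(P,g)=\min_{P'\in\mathcal P}\Big\{\delta_{j-1}^{-2\nu}|P'-P|_{a_i,\delta_j}^2+\bar w_{j,i}(P',g)\Big\}.\tag{2}$$
The sets do not depend on $g$. By construction,
$$w_{j+1,i'}(P,0)\le4D^2\,\bar w_{j,i}(P,0)\qquad\text{if }|a_{i'}-a_i|\le6\delta_j.\tag{3}$$

**Definition 1.** The *multiscale sampling of depth $J$* is drawn as follows.

1. Draw $i_{J+1}$ uniformly from $[n]$ and set $Y_{J+1}=a_{i_{J+1}}$.
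2. For $j=J,\dots,1$, set $Y_j=Y_{j+1}+\delta_jU_j$, where the $U_j$ are independent and uniform in the unit ball. Let $i_j$ be the index of the data point nearest to $Y_j$, with ties broken by index.
3. Return $\hat S=\bigcup_{j=1}^{J+1}S_{j,i_j}$.

### 3.3 Efficient sampling

Only the forms $w_{j,i}(\cdot,0)$ are needed to build the sets, and each is a $D\times D$ matrix. Preprocessing therefore takes $\lesssim Jn^2$ operations. It stores these matrices and the lists $\mathcal C_{j,i}$. A draw needs $J$ nearest-neighbor searches, each costing $O(nm)$, and returns at most $1+D+\dots+D^J\le(D+1)^J$ indices.

We count exact arithmetic operations. Scalar random draws, elementary functions, and evaluations of $k$ at a given distance have unit cost.

## 4 CONVERGENCE ANALYSIS

**Theorem 1.** *Let $\nu>0$, $m\ge2$, $0<\lambda\le1$ and $J\ge1$. For all $a_1,\dots,a_n\in\mathbb R^m$, the multiscale sampling of depth $J$ satisfies*
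$$|\hat S|\le(D+1)^J,\qquad\frac1{\sigma(\hat S)}\le n\,m^{CJ}\,\lambda^{-1/(J+1)}.$$

The proof rests on two estimates, one for each direction between $\mathcal H$ and local polynomials. Both lose only a power of $m$, although $\mathcal H$ is a Sobolev space of order $\nu+m/2$.

**Lemma 3 (Local approximation).** *For $F\in\mathcal H$ and any ball $B(z,\delta)$, there is $P\in\mathcal P$ with $|F-P|\lesssim\delta^\nu\|F\|_{\mathcal H}$ on that ball.*

Let $\tau=1-\frac1{2m}$, and let $V$ be a random vector with density $\varphi(u)\propto(1-|u|^2/\tau^2)_+^\nu$.

**Lemma 4 (Gluing).** *We have $\varphi\lesssim1/|B_1|$. Let $W$ be independent of $V$ with $|W|\le1$, and let $0<\delta\le1$. Let $y\mapsto Q_y\in\mathcal P$ be measurable, bounded and compactly supported. Then $f(z)=\mathbb E\big[Q_{z+\delta(V+W)}(z)\big]$ belongs to $\mathcal H$, and*
$$\|f\|_{\mathcal H}^2\lesssim\frac{\delta^{-2\nu}}{|B_\delta|}\int|Q_y|_{y,\delta}^2\,dy .$$

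To prove Theorem 1, we follow the random path from $Y_1$ to $Y_{J+1}$ and fit a polynomial at each level, without looking ahead. By (3) and Lemma 3, the corrections between levels are controlled by $\|g\|_{\hat S}$. Averaging over the path and applying Lemma 4 turns these corrections into one function that fits all the data.

We now balance the two factors in Theorem 1. Define
$$\Lambda=\sqrt{\log m\,\log(1/\lambda)} .$$

**Corollary 1.** *Let $\nu>0$, $m\ge2$, $0<\lambda\le1$ and $0<\varepsilon\le1/2$. On every data set, RNM with multiscale sampling reaches $\mathbb E\|x_t-x^*\|_{\mathbf M}^2\le\varepsilon\|x^*\|_{\mathbf M}^2$ with*
$$n^2\,m^Ce^{C\Lambda}\log(1/\varepsilon)\ \text{ operations and }\ n\,m^Ce^{C\Lambda}\ \text{ memory},$$
*preprocessing included. If $m=n^{o(1)}$ and $\lambda\ge n^{-O(1)}$, these are $n^{2+o(1)}\log(1/\varepsilon)$ and $n^{1+o(1)}$.*

**Remark 1 (Interpolation).** Suppose the points are $4\delta$-separated, with $\delta\le1$. Apply Lemma 4 with $W=0$, taking $Q_y$ to be the constant $g_i$ for $y\in B(a_i,\delta)$ and zero elsewhere. The resulting $f$ interpolates $g$, which shows that $\mathbf K\succeq\lambda_0\mathbf I$ with $\lambda_0=m^{-C}\delta^{2\nu}$. Hence $\mathbf K$ and $\mathbf K+\lambda_0\mathbf I$ agree within a factor of $2$. Theorem 1 and Corollary 1 then hold for zero ridge, with $\lambda_0$ in place of $\lambda$.

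## 5 OPTIMAL BLOCK SIZE

Fix $\nu$, $m$ and $\lambda$. The worst-case number of iterations per data point, under the best sampling with blocks of size at most $b$, is
$$T(b)=\sup_{n,\ a_1,\dots,a_n}\ \ \inf_{|\hat S|\le b}\ \frac1{n\,\sigma(\hat S)} .$$
It is nonincreasing in $b$, and $1/b\le T(b)\le2/\lambda$. As in Mutný et al. (2020), we charge an iteration for its matrix inversion, so the *numerical effort* per data point is $b^3\,T(b)$. This measure omits the cost of forming the gradient entries, which Corollary 1 includes.

### 5.1 Matérn kernels with $\nu\le1$

This range contains the Laplace kernel, $\nu=1/2$. Constants are adequate local approximations here, so no representatives are needed.

**Theorem 2.** *Let $0<\nu\le1$, $m\ge2$ and $0<\lambda\le1$. Then $T(2)\le m^C\log^3(e/\lambda)$.*

### 5.2 Matérn kernels with $\nu>1$

**Complexity.** Once functions in $\mathcal H$ are differentiable, a cluster of points can measure a directional derivative. Several clusters with nearly dependent directions then measure a new derivative, and this can be repeated. The recursion in Section 3 is therefore unavoidable.

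**Theorem 3.** *Let $\nu>1$, $2\le J\le m/2$, $0<\lambda\le1$ and $n\ge2(\lceil\nu\rceil m)^J$. There are $n$ points in $\mathbb R^m$ and a vector $g\ne0$ such that*
$$\|g\|_S^2\le\frac{m^{CJ}\lambda^{c/J}}n\,\|g\|_{[n]}^2\qquad\text{whenever }|S|<\lfloor m/J\rfloor^J .$$
*Consequently, RNM with such blocks needs at least $\frac14\,n\,m^{-CJ}\lambda^{-c/J}$ iterations to bring the error below half its initial value, however the blocks are chosen.*

**Numerical effort.** Theorems 1 and 3 give the following law.

**Theorem 4.** *Let $\nu>1$. There are $A,c_0>0$, depending only on $\nu$, such that the following holds whenever $m\ge2$ and $A\log m\le\log(1/\lambda)\le m$.*

1. *For $m\le b\le e^{c_0\Lambda}$,*
$$\log b\cdot\log T(b)=\Theta\big(\log m\cdot\log(1/\lambda)\big).$$
2. *The least numerical effort $\min_bb^3T(b)$ is $e^{\Theta(\Lambda)}$, and every minimizing block size is $e^{\Theta(\Lambda)}$.*

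*The implied constants depend only on $\nu$.*

When $\log(1/\lambda)/\log m\to\infty$ in this range, the optimal block size exceeds every power of $m$ and is smaller than every power of $1/\lambda$.

### 5.3 Squared exponential kernel

For the eigenvalue decay of one-dimensional Gaussian data, Mutný et al. (2020) found that larger blocks give exponential gains with this kernel. On worst-case data in high dimension, it is harder than every Matérn kernel.

**Proposition 1.** *Let $k(z)=e^{-|z|^2}$, $0<\lambda<1$ and $n=2^d$ with $1\le d\le m$. There are $n$ points in $\mathbb R^m$ and a vector $g\ne0$ such that*
$$\|g\|_S^2\le\frac{4|S|\,\lambda^{1/4}}n\,\|g\|_{[n]}^2\qquad\text{whenever }|S|\le\tfrac12n^{1/6}.$$

For example, take $m=\log_2n$ and $\lambda=1/n$. On these points, every sampling with blocks of size at most $b$ has $b^3/\sigma(\hat S)\ge n^{5/4}/4$, whatever the value of $b$. For a Matérn kernel with the same $m$ and $\lambda$, Theorem 1 gives $n^{1+o(1)}$ on every data set.

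## 6 CONCLUSION

For Matérn kernels, blocks built from $J$ nested scales reduce the dependence on $1/\lambda$ to its $(J+1)$-th root, at a price of $m^{O(J)}$. For $\nu>1$ and in the range of Theorem 4, no choice of blocks does better, apart from the constants in the exponents. We have not determined those constants. The lower bounds concern the RNM update and not arbitrary solvers. The results are in exact arithmetic, and we have not tested the sampling numerically.

---

# Supplementary Material

## A PROOFS

### A.1 Linear algebra

**Proof of Lemma 1.** The bound on $\sigma$ follows from its definition. Let $\Pi=(\mathbf M_{S_t})^+\mathbf M$, which is an $\mathbf M$-orthogonal projection. Then $x_{t+1}=(\mathbf I-\Pi)x_t+\Pi x^*$, and the two terms are $\mathbf M$-orthogonal. Since $\|\Pi x^*\|_{\mathbf M}=\|g\|_{S_t}$ and $\|x^*\|_{\mathbf M}=\|g\|_{[n]}$, we get
$$\|x_{t+1}\|_{\mathbf M}^2\le\|x_t\|_{\mathbf M}^2+\eta\|x^*\|_{\mathbf M}^2 .$$
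Thus $\|x_t\|_{\mathbf M}\le\frac12\|x^*\|_{\mathbf M}$ for $t\le1/(4\eta)$. ∎

**Proof of Lemma 2.** Write each form as a sum of $D$ squares of linear functionals. Among all these functionals, choose a basis of their span whose absolute determinant cannot be more than doubled by exchanging one element. Awerbuch and Kleinberg (2008) find such a basis with $O(D^2\log(2D))$ linear optimizations over the set.

By Cramer's rule, every functional is a combination of the basis with coefficients in $[-2,2]$. Its square is therefore at most $4D$ times the sum of the squares of the basis functionals. Let $\mathcal C$ index the forms from which the basis was taken. ∎

### A.2 Estimates with polynomial dependence on the dimension

We first record that, for $P\in\mathcal P$,
$$|P|_{z,\delta}\lesssim\sup_{B(z,\delta)}|P|,\qquad\sup_{B(z,3\delta)}|P|\lesssim|P|_{z,\delta}.\tag{4}$$
For the first bound, a monomial involves at most $r$ variables. Setting the other variables to zero and using equivalence of norms in at most $r$ variables bounds its coefficient by $C\sup|P|$. The second bound is the Cauchy–Schwarz inequality. In particular, $|P|_{z',\delta}\lesssim|P|_{z,\delta}$ if $|z-z'|\le2\delta$.

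Next, $\mathbb P(\zeta<x)\le Cx^\nu$ and $\mathbb E|Z|^{2\nu}\lesssim1$. Hence $\mathbb P(|\delta\xi|>t)\lesssim\delta^{2\nu}t^{-2\nu}$. Integrating this tail gives, for exponents $0\le p<\nu<p'$ depending only on $\nu$,
$$\mathbb E\min\big(|\delta\xi|^{2p},|\delta\xi|^{2p'}\big)\lesssim\delta^{2\nu},\qquad\mathbb E|\xi|^{2p}\lesssim1.\tag{5}$$

**Proof of Lemma 3.** With $u=\hat F/\hat k$ we have $F(y)=\mathbb E[u(\xi)e^{\mathrm i\langle\xi,y\rangle}]$ and $\mathbb E|u(\xi)|^2=\|F\|_{\mathcal H}^2$. Put
$$P(y)=\operatorname{Re}\,\mathbb E\Big[u(\xi)\,\mathbf 1_{\{|\delta\xi|\le1\}}\,e^{\mathrm i\langle\xi,z\rangle}\sum_{l=0}^r\frac{(\mathrm i\langle\xi,y-z\rangle)^l}{l!}\Big].$$
On $B(z,\delta)$ we have $|F-P|\le\mathbb E\big[|u(\xi)|\min(1,|\delta\xi|^{r+1})\big]$. Since $r+1>\nu$, the Cauchy–Schwarz inequality and (5) finish the proof. ∎

**Proof of Lemma 4.** We use $\tau^{-m}\le2$ and $\Gamma(s+1)/\Gamma(m/2+1)\lesssim1$. The first claim follows from
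$$\varphi(0)\,|B_1|=\frac{\tau^{-m}\,\Gamma(s+1)}{\Gamma(\nu+1)\,\Gamma(m/2+1)} .$$

Let $\mathcal J_\mu$ be the Bessel function of order $\mu$, and put $G_\mu(\omega)=|\omega|^{-\mu}\mathcal J_\mu(|\omega|)$. The characteristic function of $V/\tau$ is $2^s\Gamma(s+1)G_s$ (Stein and Weiss, 1971, Chapter IV). We use the standard facts $|\mathcal J_\mu|\le1$ and $\partial_iG_\mu=-\omega_iG_{\mu+1}$.

For a multi-index $|\beta|\le r$, the derivative $\partial^\beta G_s$ is a sum of at most $C$ terms. Each is $\pm G_{s+l}$ times a monomial of degree at most $l$, for some $l\le r$. Hence $|\partial^\beta G_s(\omega)|\le C|\omega|^{-s}$ for $|\omega|\ge1$.

Set $t_0=2\Gamma(s+1)^{1/s}/\tau$. Since $s>1$, we have $\tau t_0\ge\max(2,2s/e)$, and so $t_0^2\ge s$. Expand $(V+W)^\beta$ and use independence together with $|V|,|W|\le1$. This gives
$$\big|\mathbb E\big[(V+W)^\beta e^{\mathrm i\langle\omega,V+W\rangle}\big]\big|\le C\min\big(1,\,t_0/|\omega|\big)^s.\tag{6}$$

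Write $Q_y(z)=\sum_\beta q_\beta(y)\big((z-y)/\delta\big)^\beta$. Then $f=\sum_\beta\pm f_\beta$, where
$$f_\beta(z)=\mathbb E\big[(V+W)^\beta q_\beta\big(z+\delta(V+W)\big)\big].$$
Each $f_\beta$ is a convolution of two $L^2$ functions, so it is continuous. Moreover,
$$\sup_\omega\,(1+|\omega|^2)^s\min\Big(1,\frac{t_0}{\delta|\omega|}\Big)^{2s}=\Big(1+\frac{t_0^2}{\delta^2}\Big)^s\le e\Big(\frac{t_0}\delta\Big)^{2s}.$$
By (6) and Plancherel's theorem, $\|f_\beta\|_{\mathcal H}^2\le C(t_0/\delta)^{2s}\,\hat k(0)^{-1}\|q_\beta\|_{L^2}^2$. The factors that are exponential in $m$ now cancel:
$$\Big(\frac{t_0}\delta\Big)^{2s}\frac{|B_\delta|}{\hat k(0)}=4^\nu\,\Gamma(\nu)\,\tau^{-2s}\,\frac{s\,\Gamma(s+1)}{\Gamma(m/2+1)}\,\delta^{-2\nu}\lesssim\delta^{-2\nu}.$$
Summing over the $D$ multi-indices proves the lemma. ∎

### A.3 Convergence analysis

**Proof of Theorem 1.** If $\rho<5m$, a uniform coordinate has rate at least $\lambda/(2n)$, and $1/\lambda\le(5m)^{2\nu(J+1)}\lesssim_J1$. The theorem holds in that case.

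Assume $\rho\ge5m$, so that
$$\sum_{l>j}\delta_l\le\frac{\delta_j}{4m}.\tag{7}$$
For $1\le j\le J$ we then have $|Y_j-Y_{J+1}|\le2\delta_j$. It follows that
$$|a_{i_j}-Y_j|\le2\delta_j,\qquad|a_{i_j}-a_{i_{j+1}}|\le6\delta_j .$$

Fix $g$. Put $P_0=0$. For $j=1,\dots,J$, let $P_j$ be the unique minimizer $P'$ in the definition (2) of $w_{j,i_j}(P_{j-1},g)$, and put $\Delta_j=P_j-P_{j-1}$. The polynomial $P_j$ depends on the path only through $Y_1,\dots,Y_j$.

*Step 1: a bound along each path.* Let $L=\|g\|_{\hat S}$. We claim that
$$|\Delta_j|_{Y_j,\delta_j}\lesssim_J\delta_{j-1}^\nu L,\qquad\big|g_{i_{J+1}}-P_J(a_{i_{J+1}})\big|\lesssim_J\delta_J^\nu L.\tag{8}$$

Let $F$ attain the minimum in (1) for $\hat S$. Then $\|F\|_{\mathcal H}\le L$, so $|F|\le L$ everywhere. Also $|g_i-F(a_i)|\le\sqrt\lambda L\le\delta_J^\nu L$ for $i\in\hat S$. For $1\le j\le J$, Lemma 3 gives polynomials $F_{j,i}$ with $|F-F_{j,i}|\lesssim\delta_j^\nu L$ on $B(a_i,7\delta_j)$.

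Consider a pair $(j,i)$ with $S_{j,i}\subseteq\hat S$, and a polynomial $P$ with $|P-F|\lesssim\delta_{j-1}^\nu L$ on $B(a_i,\delta_j)$. Unfold (2) into a tree rooted at $(j,i)$, in which the children of $(l,i')$ are indexed by $\mathcal C_{l,i'}$. Use $P'=F_{l,i'}$ at each internal node $(l,i')$.

At such a node, both $F_{l,i'}$ and the polynomial passed down to it approximate $F$ on $B(a_{i'},\delta_l)$ with error $\lesssim\delta_{l-1}^\nu L$. By (4), the node contributes $\lesssim L^2$. Each leaf has its index in $\hat S$ and also contributes $\lesssim L^2$. There are at most $(D+1)^J$ nodes, so the total is $\lesssim_JL^2$.

Every pair $(j,i_j)$ on the path has $S_{j,i_j}\subseteq\hat S$. Hence there is $A_0\lesssim_J1$ such that, for $1\le j\le J$,
$$w_{1,i_1}(0,g),\quad\bar w_{j,i_j}(F_{j,i_j},g),\quad w_{j+1,i_{j+1}}(F_{j,i_j},g)\ \le\ A_0^2L^2 .$$

Put $\psi_j=w_{j,i_j}(P_{j-1},g)^{1/2}$ for $1\le j\le J+1$. Then $\psi_1\le A_0L$, and $\bar w_{j,i_j}(P_j,g)\le\psi_j^2$ for $j\le J$. The square roots of our forms are seminorms in the pair $(P,g)$. Using the triangle inequality, then (3), then the triangle inequality again,
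$$\begin{aligned}\psi_{j+1}&\le A_0L+w_{j+1,i_{j+1}}(P_j-F_{j,i_j},0)^{1/2}\\&\le A_0L+2D\,\bar w_{j,i_j}(P_j-F_{j,i_j},0)^{1/2}\\&\le A_0L+2D(\psi_j+A_0L).\end{aligned}$$
Thus $\psi_j\lesssim_JL$ for all $j$. By (2), $|\Delta_j|_{a_{i_j},\delta_j}\le\delta_{j-1}^\nu\psi_j$, and (4) moves the center to $Y_j$. The final residual has absolute value $\delta_J^\nu\psi_{J+1}$. This proves (8).

*Step 2: averaging over paths.* Let $V_1,\dots,V_J$ be independent copies of $V$. Let $\bar{\mathbb E}$ denote expectation when the path is generated with $V_l$ in place of $U_l$. By Lemma 4, each such replacement increases the expectation of a nonnegative function by a factor $\lesssim1$.

The correction $\Delta_j$ is a function of $Y_j$ and $U_1,\dots,U_{j-1}$. Write it as $\Delta_j[Y_j;U_1,\dots,U_{j-1}]$. It takes finitely many values. Define
$$\Omega_j=\bigcup_iB\big(a_i,(1-\tfrac1{4m})\delta_j\big),\qquad Q^j_y=\mathbf 1_{\Omega_j}(y)\;\mathbb E\,\Delta_j[y;V_1,\dots,V_{j-1}].$$
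Let $f_j$ be the function given by Lemma 4 for $Q^j$, with $\delta=\delta_j$, $V=V_j$ and $W=\sum_{l=j+1}^J(\delta_l/\delta_j)V_l$.

By (7), $|V_j+W|\le1-\frac1{4m}$. The indicator therefore has no effect when $f_j$ is evaluated at a data point, and
$$f_j(a_i)=\bar{\mathbb E}\big[\Delta_j(a_i)\,\big|\,i_{J+1}=i\big].\tag{9}$$

Now consider the original law. Given $i_{J+1}=i$ and $U_{j+1},\dots,U_J$, the point $Y_j$ is uniform on a ball of radius $\delta_j$. By (7), this ball contains $B(a_i,(1-\frac1{4m})\delta_j)$. So the density of $Y_j$ is at least $1/(n|B_{\delta_j}|)$ on $\Omega_j$. Also, $Y_j$ is independent of $U_1,\dots,U_{j-1}$.

Lemma 4, Jensen's inequality, the change of measure and (8) now give
$$\|f_j\|_{\mathcal H}^2\lesssim n\,\delta_j^{-2\nu}\,\mathbb E|Q^j_{Y_j}|_{Y_j,\delta_j}^2\lesssim_Jn\,\delta_j^{-2\nu}\,\mathbb E|\Delta_j|_{Y_j,\delta_j}^2\lesssim_Jn\rho^{2\nu}\,\mathbb EL^2 .$$

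Let $f=f_1+\dots+f_J$. By (9), $g_i-f(a_i)=\bar{\mathbb E}[g_i-P_J(a_i)\mid i_{J+1}=i]$. Jensen's inequality, the change of measure and (8) yield
$$\frac1\lambda\sum_{i=1}^n\big(g_i-f(a_i)\big)^2\lesssim_J\frac{n\,\delta_J^{2\nu}}\lambda\,\mathbb EL^2=n\rho^{2\nu}\,\mathbb EL^2 .$$
Substituting $f$ into (1) shows that $\|g\|_{[n]}^2\lesssim_Jn\rho^{2\nu}\,\mathbb E\|g\|_{\hat S}^2$. Since $\rho^{2\nu}=\lambda^{-1/(J+1)}$, the theorem follows. ∎

**Proof of Corollary 1.** Take $J=\max(1,\lceil\Lambda/\log m\rceil)$. Then $m^J\le me^\Lambda$ and $\lambda^{-1/(J+1)}\le e^\Lambda$. An iteration with a block of size $b$ costs $O(bnm+b^3)$, plus the draw described in Section 3.3. The rows of $\mathbf K$ are evaluated when needed. By Theorem 1, $n\,m^Ce^{C\Lambda}\log(1/\varepsilon)$ iterations suffice. ∎

**Proof of Theorem 2.** Put $\delta_j=(5m)^{-j}$, and let $J\ge1$ be the least integer with $\delta_J^{2\nu}\le\lambda$. Then $J\le C\log(e/\lambda)$, and $\lambda\lesssim\delta_j^{2\nu}$ for all $j\le J$. Draw the path of Definition 1 with these scales. Return $\hat S=\{i_j,i_{j+1}\}$ for a uniformly random $j\in\{1,\dots,J\}$.

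Fix $g$. Let $P_0=0$, let $P_j$ be the constant $g_{i_j}$, and put $L_j=\|g\|_{\{i_j,i_{j+1}\}}$. Then $g_{i_1}^2\le2L_1^2$. For $\nu\le1$ and $|z|\le6\delta_j$,
$$1-k(z)\le\mathbb E\min(1,9\delta_j^2/\zeta)\le C\delta_j^{2\nu}\log(1/\delta_j)\lesssim J\delta_j^{2\nu}.$$
Therefore
$$(g_{i_{j+1}}-g_{i_j})^2\le\big(2\lambda+2-2k(a_{i_{j+1}}-a_{i_j})\big)L_j^2\lesssim J\delta_j^{2\nu}L_j^2 .$$

Repeat Step 2 above. Given $Y_j$, the correction $\Delta_j$ now depends on at most one increment, $U_{j-1}$. Given $i_{J+1}$, the final residual depends only on $U_J$. Each change of measure thus costs a factor $\lesssim1$.

We obtain $\|f_1\|_{\mathcal H}^2\lesssim n\,\mathbb EL_1^2$, and $\|f_{j+1}\|_{\mathcal H}^2\lesssim nJ\,\mathbb EL_j^2$ for $j<J$. The residual term in (1) is $\lesssim nJ\,\mathbb EL_J^2$. Hence
$$\|g\|_{[n]}^2\lesssim nJ^2\sum_{j=1}^J\mathbb EL_j^2=nJ^3\,\mathbb E\|g\|_{\hat S}^2 .\qquad∎$$

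### A.4 Lower bounds

**Proof of Theorem 3.** Put $q=\lfloor m/J\rfloor\ge2$, $R=\lceil\nu\rceil$ and $\gamma=\frac12\min(\nu-1,1)$. Define $\theta$, $h$ and $h_*$ by
$$\theta^2=\lambda^{\gamma/((1+\gamma)J)},\qquad h=\theta^{1/(\nu-1)},\qquad h_*=\theta^{J/\gamma}.$$
Then $\lambda=(\theta^Jh_*)^2$ and $h_*\le h^J$. We must find points and a vector $g$ with $\|g\|_S^2\lesssim_J(\theta^2/n)\|g\|_{[n]}^2$ for all $|S|<q^J$.

We may assume $h\le m^{-C_0}$, for a constant $C_0$ as large as we need. Otherwise $1\lesssim\theta$, and it suffices to take very distant points and $g=(1,\dots,1)$.

*Step 1: the points.* Choose orthonormal vectors $e_0$, $e_*$ and $e_{j,i}$, for $1\le j\le J$ and $1\le i<q$. This is possible because $2+J(q-1)\le m$. Put $e_{j,q}=-\sum_{i<q}e_{j,i}$.

Take a tree of depth $J$ in which every internal node $v$ has children $(v,i,l)$, for $i\in[q]$ and $l\in[R]$. The $R$ children with the same $i$ form a *group*. Each node has a position $p_v$ and a direction $u_v$. The root has position $0$ and direction $e_*$. If $v$ has depth $j$, set
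$$p_{(v,i,l)}=p_v+\big((i-1)R+l\big)h^{j+1}e_0,\qquad u_{(v,i,l)}=e_{j+1,i}+\frac\theta qu_v .$$
The directions of the $q$ groups sum to $\theta u_v$. All directions have length at most $2\sqrt q$ and are orthogonal to $e_0$.

Each leaf $v$ contributes two data points, its *base* $p_v$ and its *tip* $p_v+h_*u_v$. This gives a cluster of $N=2(qR)^J$ points. On it we put $g_i=\langle e_*,a_i\rangle$.

Let $v$ be an internal node of depth $j$. The points below $v$ lie within $(2qR+2\sqrt q)h^{j+1}$ of $p_v$. Siblings at depth $j'$ have $e_0$-coordinates at least $h^{j'}$ apart. For $C_0$ large, it follows that
$$\begin{aligned}&\text{points below }v\text{ lie within }h^j/(16m)\text{ of }p_v,\\&\text{all other points are at distance at least }h^j/2\text{ from }p_v.\end{aligned}\tag{10}$$

*Step 2: the norm of $g$ on the cluster is large.* Since $\nu>1$, the functional $\partial_v(F)=\langle\nabla F(p_v),u_v\rangle$ is bounded on $\mathcal H$. A finite combination $\mu$ of values and first derivatives has dual norm given by $\|\mu\|^2=\mathbb E|\mu(e^{\mathrm i\langle\xi,\cdot\rangle})|^2$.

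Let $c_{i1},\dots,c_{iR}$ be the Lagrange weights that recover the value at $0$ of a univariate polynomial of degree less than $R$ from its values at $(i-1)R+1,\dots,iR$. They satisfy $\sum_lc_{il}=1$ and $\sum_{i,l}|c_{il}|\lesssim1$.

For an internal node $v$ of depth $j$, apply $\theta\partial_v-\sum_{i,l}c_{il}\partial_{(v,i,l)}$ to $e^{\mathrm i\langle\xi,\cdot\rangle}$. The result is a sum of $q$ extrapolation errors, one per group. By Taylor's theorem its modulus is $\lesssim|\xi|\min(1,|h^{j+1}\xi|^R)$. By (5) with $p=1$ and $p'=R+1$,
$$\Big\|\theta\partial_v-\sum_{i,l}c_{il}\partial_{(v,i,l)}\Big\|\lesssim h^{(j+1)(\nu-1)}=\theta^{j+1}.\tag{11}$$

Define functionals that use only data points by
$$\mu_v(F)=\frac{F(p_v+h_*u_v)-F(p_v)}{h_*}\ \text{ at leaves},\qquad\mu_v=\frac1\theta\sum_{i,l}c_{il}\,\mu_{(v,i,l)}\ \text{ otherwise}.$$
We have $|e^{\mathrm it}-1-\mathrm it|\le2|t|^{1+\gamma}$ and $1+\gamma<\nu$. So (5) gives $\|\mu_v-\partial_v\|\lesssim h_*^\gamma=\theta^J$ at the leaves.

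Let $E_j$ be the maximum of $\theta^{-j}\|\mu_v-\partial_v\|$ over nodes of depth $j$. Then $E_J\lesssim1$, and (11) gives $E_j\lesssim E_{j+1}+1$. Since $\|\partial_{\rm root}\|\lesssim1$, we conclude that $\|\mu_{\rm root}\|\lesssim_J1$.

Write $\mu_{\rm root}(F)=\sum_ix_iF(a_i)$. Then $x^\top\mathbf Kx=\|\mu_{\rm root}\|^2\lesssim_J1$, and $\sum_i|x_i|\lesssim_J\theta^{-J}h_*^{-1}=\lambda^{-1/2}$. Hence $\|x\|_{\mathbf M}\lesssim_J1$. On linear functions $\mu_v=\partial_v$, so $x^\top g=1$. The norm of $g$ on the cluster is therefore at least $m^{-CJ}$.

*Step 3: the norm of $g$ on a small block is small.* Let $|S|<q^J$. Call a leaf *covered* if its tip is in $S$. Call an internal node covered if each of its groups contains a covered child. A covered root would require $q^J$ tips in $S$, so the root is not covered.

*Mark* the root. For every marked internal node $v$, choose a group $i(v)$ with no covered child and mark its $R$ members. No marked node is covered, and at most $R^J$ internal nodes are marked.

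For a marked internal node $v$ of depth $j$, choose $G_v\in\operatorname{span}(e_{j+1,1},\dots,e_{j+1,q})$ with
$$\langle G_v,e_{j+1,i}\rangle=\theta^{j+1}\Big(\mathbf 1_{\{i=i(v)\}}-\frac1q\Big),\qquad i\in[q].$$
Such a vector exists because these $q$ numbers sum to zero, and $|G_v|\le2\theta^{j+1}$.

For any node $w$, let $H_w$ be $e_*$ plus the sum of $G_v$ over the marked proper ancestors $v$ of $w$. If $w=(v,i,l)$ and $v$ has depth $j$, orthogonality between levels gives
$$\langle H_w,u_w\rangle=\frac\theta q\langle H_v,u_v\rangle+\mathbf 1_{\{v\text{ marked}\}}\langle G_v,e_{j+1,i}\rangle .$$
By induction, $\langle H_w,u_w\rangle$ equals $\theta^{\operatorname{depth}(w)}$ if $w$ is marked, and $0$ otherwise.

Every tip in $S$ belongs to an unmarked leaf. So for every point $a$ of the cluster that lies in $S$,
$$\langle e_*,a\rangle=-\sum_v\langle G_v,a-p_v\rangle,\tag{12}$$
where the sum is over the marked internal nodes above $a$. At a base, both sides vanish.

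For a marked internal node $v$ of depth $j$, apply Lemma 4 with $W=0$ and $\delta=h^j/8$. Take $Q_y=\langle G_v,\cdot-p_v\rangle$ for $y\in B(p_v,\delta)$, and $Q_y=0$ otherwise. The resulting function $F_v$ equals $\langle G_v,\cdot-p_v\rangle$ on $B(p_v,\delta/(2m))$ and vanishes outside $B(p_v,2\delta)$. Its norm satisfies
$$\|F_v\|_{\mathcal H}\lesssim|G_v|\,\delta^{1-\nu}\lesssim\theta^{j+1}h^{-j(\nu-1)}=\theta .$$
By (10) and (12), $F=-\sum_vF_v$ agrees with $g$ at the points of the cluster that lie in $S$. It vanishes outside $B(0,1)$, and $\|F\|_{\mathcal H}\lesssim_J\theta$.

*Step 4: many clusters.* Take $\lfloor n/N\rfloor\ge n/(2N)$ translates of the cluster, with roots at least $2$ apart. Put the remaining points at distance at least $2$ from all roots. Let $g^{(1)},g^{(2)},\dots$ be the copies of $g$ on these clusters, extended by zero.

Averaging over random signs shows that some signed sum $g=\sum_l\pm g^{(l)}$ satisfies
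$$\|g\|_{[n]}^2\ge\sum_l\|g^{(l)}\|_{[n]}^2\ge m^{-CJ}n,$$
where the last bound uses Step 2 and $N\lesssim_J1$. A block $S$ with $|S|<q^J$ meets fewer than $q^J$ clusters. By Step 3 and (1), each of these has $\|g^{(l)}\|_S\lesssim_J\theta$, and the others have $\|g^{(l)}\|_S=0$. So $\|g\|_S\lesssim_J\theta$, as required. The iteration bound follows from Lemma 1. ∎

**Proof of Proposition 1.** Take the vertices of the cube $\{0,h\}^d$, where $1-e^{-h^2}=\lambda^{1/d}$. Then $\mathbf K$ is the $d$-fold tensor power of a $2\times2$ matrix with eigenvalues $1\pm e^{-h^2}$. Its eigenvectors are the Walsh characters $\chi_I$, for $I\subseteq[d]$. The eigenvalue of $\chi_I$ is at least $\lambda^{|I|/d}$, with equality for $I=[d]$. Let $g=\chi_{[d]}\in\{\pm1\}^n$, so that $\|g\|_{[n]}^2=n/(2\lambda)$.

A unit vector supported on $S$ has squared inner product at most $|S|/n$ with each $\chi_I/\sqrt n$. By Hoeffding's inequality, at most $ne^{-d/8}\le n^{5/6}$ sets $I$ have $|I|\ge3d/4$. If $|S|\le\frac12n^{1/6}$, at least half of the squared norm of the vector lies on the other characters. Hence $\mathbf M_{SS}\succeq\frac12\lambda^{3/4}\mathbf I$ and $\|g\|_S^2\le2|S|\lambda^{-3/4}$. ∎

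### A.5 Optimal block size

**Proof of Theorem 4.** Fix $C_1$ with $D+1\le m^{C_1}$. For $b\ge m$, apply Theorem 1 with $J=\lfloor\log b/(C_1\log m)\rfloor$. If this $J$ is zero, use $T(b)\le2/\lambda$ instead. In both cases,
$$\log T(b)\le C\Big(\frac{\Lambda^2}{\log b}+\log b\Big).\tag{13}$$

For $m\le b\le e^{\Lambda/3}$, take $J=\lfloor2\log b/\log m\rfloor+1$. Then
$$3\le J\le\frac{3\log b}{\log m}\le\frac\Lambda{\log m}\le\sqrt{\frac m{\log m}} .$$
If $A$ is large, the hypothesis $A\log m\le m$ forces $m$ to be large. Then $J\le m/2$ and $\lfloor m/J\rfloor\ge\sqrt m$, so $b<m^{J/2}\le\lfloor m/J\rfloor^J$. Theorem 3 and Lemma 1 give
$$\log T(b)\ge c\,\frac{\Lambda^2}{\log b}-C\log b.\tag{14}$$
For $\log b\le c_0\Lambda$ with $c_0$ small, (13) and (14) prove the first claim.

For the second claim, (13) with $b=\lceil e^\Lambda\rceil$ shows that the least effort is at most $e^{C_2\Lambda}$, for a constant $C_2$. Put $b_0=\lfloor e^{c_1\Lambda}\rfloor$, and choose $c_1$ so small that (14) gives $T(b_0)>e^{C_2\Lambda}$. The condition $b_0\ge m$ holds for $A$ large, because $\Lambda\ge\sqrt A\log m$.

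Since $T$ is nonincreasing, every minimizer $b$ of the effort exceeds $b_0$. Since $T(b)\ge1/b$, a minimizer exists and satisfies
$$e^{2c_1\Lambda}\le b^2\le b^3\,T(b)\le e^{C_2\Lambda}.$$
This bounds both the minimizer and the least effort. ∎
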